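# QUADRATIC AND CUBIC SAMPLE LOWER BOUNDS FOR LEARNING CONJUNCTIONS UNDER ORTHOGONAL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brodag, Herbold and Waack [*RAIRO-Theor. Inf. Appl.* **48** (2014) 209–245] learn conjunctions of $s$ out of $n$ clauses from a sample of length quadratic in $s$, provided that the noise rate is orthogonal to the query functions given the target concept. We determine how far this can be improved.

For noise rates at most $(1-\gamma)/2$, we give an efficient improper learner that reaches error $\epsilon$ from $\mathcal O(s^2\log n/(\gamma\epsilon)^2)$ examples. Assuming that sparse noisy parities are hard to learn, we prove a matching lower bound for efficient learners, for infinitely many $n$. It holds for every query space of polynomial dimension, although a sample linear in $s$ suffices when time is unlimited.

If only the average noise rates on the negative and positive examples are bounded, by $(1-\gamma)/2$ and $1/2$, we obtain unconditional tight bounds for the original query space. They are $\Theta(s^2\log n/(\gamma\epsilon)^2)$ if the noise rate never exceeds $1/2$, and $\Theta(s^3\log n/(\gamma\epsilon)^2)$ if it may. The lower bounds are for large $s$, small $\epsilon$ and $\gamma$, and $n$ at least a fixed polynomial in $s$, $1/\epsilon$ and $1/\gamma$.

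*Mathematics Subject Classification.* 68Q32, 68Q17.

*Keywords and phrases.* PAC learning, orthogonal noise, attribute-efficient learning, sparse parities, statistical–computational gaps.

## 1. Introduction and overview

Without noise, Haussler's covering method [17] and Littlestone's Winnow [19] learn a conjunction of $s$ out of $n$ clauses from a number of examples linear in $s$ and logarithmic in $n$. Kearns [18] used statistical queries to adapt the covering method to constant classification noise. Aslam and Decatur [1] gave more economical simulations of such queries, and Decatur [11] allowed one noise rate for each class.

Brodag, Herbold and Waack [5] let the noise rate depend on the observation. They require it to be uncorrelated, within each class, with the query functions of the learner. Their covering algorithm has a stated sample length of order $s^2\log n/(\gamma^2\epsilon^4)$ for noise rates at most $(1-\gamma)/2$, against a cubic dependence on $s$ for Kearns' algorithm. They give no lower bound, and they close by asking about noise rates above $1/2$.

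For such bounded noise, empirical risk minimization needs only $\mathcal O(s\log n/(\gamma^2\epsilon))$ examples (see [20]). One may therefore hope for an efficient learner that is linear in $s$, perhaps at the price of a larger query space and hence a smaller noise model.

Our first and main contribution rules this out, assuming that sparse noisy parities are hard (Thm. 6.3). For *every* query space of polynomial dimension, an efficient learner needs $\Omega(s^2\log n/(\gamma\epsilon)^2)$ examples for infinitely many $n$. The learner may be improper and may know the two conditional expected noise rates. In contrast, if the noise rate is constant and known on each class, a sample linear in $s$ suffices in polynomial time (see the appendix). Thus relaxing constant noise to orthogonal noise costs a factor $s$ in data, for computational reasons alone.

Our second contribution is an efficient learner that matches this bound (Thm. 3.3). It outputs a threshold function, does not know the noise rates, and improves $\epsilon^{-4}$ to $\epsilon^{-2}$. It also works if the noise rate merely stays at most $1/2$, as long as its average on the negative examples of the conjunction is at most $(1-\gamma)/2$. In that model it is optimal unconditionally (Thm. 6.2).

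Our third contribution answers the closing question of [5] for conjunctions. If the noise rate may exceed $1/2$ at individual points, with the same bounds on the class averages, learning remains efficient. For the query space of [5], however, the sample complexity becomes cubic in $s$ (Thms. 3.3 and 7.1).

The table shows the sample complexities for that query space, in units of $\gamma^{-2}\log n$. The lower bounds hold in the parameter ranges of Definition 2.4 and Theorem 7.1.

| Orthogonal noise rate | Unlimited time | Polynomial time |
|---|---|---|
| at most $(1-\gamma)/2$ | $\mathcal O(s/\epsilon)$ | $\Theta(s^2/\epsilon^2)$, under Assumption 2.5 |
| at most $1/2$, class averages bounded | $\Theta(s^2/\epsilon^2)$ | $\Theta(s^2/\epsilon^2)$ |
| only class averages bounded | $\Theta(s^3/\epsilon^2)$ | $\Theta(s^3/\epsilon^2)$ |

Gaps between $s$ and $s^2$ are known, under other average-case assumptions, for sparse principal components [3] and for variants of sparse regression [4, 6]. The reductions in [4] start from problems that leak information about their secret, and our instances leak information as well. For margin halfspaces with constant noise, Diakonikolas *et al.* [12] showed that efficient statistical query algorithms need a factor $\epsilon^{-2}$.

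Feldman [14] reweighted conjunctions so that they resemble parities. Chen *et al.* [10] used lower bounds of this kind for Massart noise, and reductions from sparse parities to agnostic learning of disjunctions appear in [16]. Our Lemma 4.2 is a variant of these ideas.

Those hard instances cannot have orthogonal noise, since orthogonal noise makes the problem tractable. The new step is to restore orthogonality *exactly*, by a perturbation that reveals little about any one relevant variable to a subquadratic sample. To handle arbitrary query spaces we plant a small instance at random, in the spirit of the lower bounds for linear programs by Chan *et al.* [8].

### 1.1. Organization of the paper

Section 2 defines the noise models, and Section 3 contains the upper bounds. Section 4 constructs noise orthogonal to all polynomials of bounded degree, and Section 5 passes to arbitrary query spaces. The quadratic lower bounds follow in Section 6 and the cubic one in Section 7.

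### 1.2. Terminology and notation

We write $[n]=\{1,\dots,n\}$. For a Boolean vector $x$, its restriction to $S$ is $x_S$ and its number of ones is $|x|$. The indicator vector of $S$ is $\mathbf 1_S$. Sample means are denoted by $\hat{\mathbb E}$.

## 2. Learning conjunctions with orthogonal noise

Let $x_i=1$ mean that the $i$th clause is violated, and exchange the two labels. A conjunction of clauses then becomes a monotone disjunction. We use this form from now on.

**Definition 2.1.** An *instance* consists of a target $f(x)=\bigvee_{i\in S}x_i$ with $|S|\le s$ and a distribution of $(X,Y)$ on $\{0,1\}^n\times\{-1,1\}$. Its noise rate and its label mean are
$$\nu(x)=\mathbb P(Y\ne 2f(X)-1\mid X=x),\qquad \beta(x)=\mathbb E(Y\mid X=x)=(2f(x)-1)(1-2\nu(x)).$$
We put $p=\mathbb P(f=1)$ and $\beta_b=\mathbb E(Y\mid f=b)$. If a class has probability zero, we set $\beta_1=1$ or $\beta_0=0$ accordingly. The error of a hypothesis is $\mathbf{err}(h)=\mathbb P(h(X)\ne f(X))$.

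We identify a query space with the linear space $\mathcal V$ spanned by the constants and by the functions $\chi(\cdot,0)$, $\chi(\cdot,1)$ for its queries $\chi$. The query space that [5] uses for conjunctions is then $\mathcal V_1=\operatorname{span}(1,x_1,\dots,x_n)$. The next definition restates [5, Def. 4.7].

**Definition 2.2.** An instance is *orthogonal to* $\mathcal V$ if
$$\mathbb E\big((Y-\beta_b)\,\mathbb 1_{\{f=b\}}\,q(X)\big)=0\qquad(q\in\mathcal V,\ b\in\{0,1\}).\tag{2.1}$$

**Definition 2.3.** Let $\gamma\in(0,1]$.

- The *unrestricted model* consists of the instances orthogonal to $\mathcal V$ with $\beta_1\ge\gamma$ and $\beta_0\le0$.
- The *Bayes model* requires in addition that $\nu\le1/2$ everywhere, so that $f$ is a Bayes classifier.
- The *bounded model* requires in addition that $\nu\le(1-\gamma)/2$ everywhere.

The bounded model lies within the setting of [5], with margin parameter $\kappa=1$.

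A learner is given $n,s,\epsilon,\gamma$ and $m$ independent examples. It *succeeds* in a model if, on every instance of the model, it returns a hypothesis of error at most $\epsilon$ with probability at least $2/3$. It is *efficient* if its running time and the evaluation time of its hypothesis are polynomial in $n,m,1/\epsilon,1/\gamma$.

**Definition 2.4.** For $c\in(0,1]$, a tuple $(s,\epsilon,\gamma,m)$ is *$c$-admissible* for $n$ if $s$, $1/\epsilon$ and $1/\gamma$ are integers not exceeding $n^{1/20}$, and
$$s\ge 1/c,\qquad \epsilon\le c,\qquad \gamma\le 1/8,\qquad m\le c\,\frac{s^2\ln n}{\gamma^2\epsilon^2}.$$

In the *$(k,\rho)$-parity problem*, an unknown $k$-set $S\subseteq[N]$ is to be found with probability $2/3$. The data are independent pairs $(x,y)$, where $x$ is uniform on $\{0,1\}^N$, $y\in\{-1,1\}$, and $\mathbb E(y\mid x)=\rho(-1)^{|x_S|}$.

**Assumption 2.5.** For every $C'$ there are an integer $k$ and a rational $\rho\in(0,1)$ such that no randomized algorithm solves the $(k,\rho)$-parity problem in time $\mathcal O(N^{C'})$.

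Known algorithms have an exponent linear in $k$ [22]. By the reduction of Feldman *et al.* [15], the assumption holds unless $k$-juntas are learnable under the uniform distribution with an exponent independent of $k$. It is used only in Theorem 6.3.

## 3. Pruning and fractional covering

In this section the noise is orthogonal to $\mathcal V_1$. Put $p_i^b=\mathbb P(X_i=1,f=b)$. By equation (2.1), for every real $a$,
$$\mathbb E\big(X_i(a-Y)\big)=(a-\beta_0)p_i^0+(a-\beta_1)p_i^1.\tag{3.1}$$

Let $\mathcal W=\{w\in\mathbb R^n: w\ge0,\ \|w\|_1\le s\}$. For $w\in\mathcal W$ define
$$G_w(x)=\min(1,\langle w,x\rangle),\qquad h_w=\mathbb 1_{\{G_w\ge1/2\}},\qquad \mathrm{FP}(w)=\sum_i w_ip_i^0 .$$
Since $\mathbb E((1-f)G_w)\le \mathrm{FP}(w)$, we have $\mathbf{err}(h_w)\le2\,\mathbb E|G_w-f|$ and
$$\mathbb E|G_w-f|\le\min\big\{\mathbb E(f(1-G_w))+\mathrm{FP}(w),\ \ p-\mathbb EG_w+2\,\mathrm{FP}(w)\big\}.\tag{3.2}$$

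The learner uses two independent samples of length $m$. Let $L=\ln(16n/\delta)$ and $\tau=C_0\sqrt{L/m}$, where $C_0$ is a large absolute constant. Sample means refer to the first sample.

*The prune phase.* The survivors at level $a$ are
$$T(a)=\{i:\hat{\mathbb E}(X_i(a-Y))\le\tau\}.$$
These sets shrink as $a$ grows, so there are at most $n+1$ of them. Let $m_i$ be the number of examples with $X_i=1$, and let $\bar Y_i$ be their mean label. As is usual for class-conditional noise (see [21]), we estimate $\beta_1$ by a largest lower confidence bound:
$$\hat a=\max\Big\{\gamma,\ \max_{i:\,m_i>0}\big(\bar Y_i-\sqrt{2L/m_i}\big)\Big\}.$$

**Lemma 3.1.** *In the unrestricted model, the following hold with probability at least $1-\delta/2$.*

1. *$|(\hat{\mathbb E}-\mathbb E)(X_i(a-Y))|\le\tau$ for all $i$ and all $|a|\le1$.*
2. *$|(\hat{\mathbb E}-\mathbb E)G_w|\le s\tau$ and $|(\hat{\mathbb E}-\mathbb E)(YG_w)|\le s\tau$ for all $w\in\mathcal W$.*
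3. *$\hat a\le\beta_1$ and $(\beta_1-\hat a)p\le\sqrt s\,\tau$.*

*Proof.* Part 1 is Hoeffding's inequality for the $2n$ variables $X_i$ and $X_iY$. The functions $\langle w,\cdot\rangle$ with $w\in\mathcal W$ have Rademacher average at most $s\sqrt{2\ln(2n)/m}$. Part 2 follows by contraction and the standard uniform convergence bound [2].

For part 3, Hoeffding's inequality conditioned on $m_i$ gives $|\bar Y_i-\mathbb E(Y\mid X_i=1)|\le\sqrt{2L/m_i}$ for all $i$ with $m_i>0$, except with probability $\delta/8$. By orthogonality, $\mathbb E(Y\mid X_i=1)$ is a convex combination of $\beta_0$ and $\beta_1$, and it equals $\beta_1$ for $i\in S$. Hence $\hat a\le\beta_1$.

Some $i\in S$ has $m_i\ge m\hat{\mathbb E}f/s$ whenever $\hat{\mathbb E}f>0$. Therefore $(\beta_1-\hat a)\hat{\mathbb E}f\le2\sqrt{2sL/m}$. Finally $|p-\hat{\mathbb E}f|\le\sqrt{L/m}$, except with probability $\delta/8$. □

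By part 1 and equation (3.1), the set $T^*=T(\beta_1)$ contains $S$, and
$$(\beta_1-\beta_0)\,\mathrm{FP}(w)\le2s\tau\quad\text{for every $w\in\mathcal W$ supported on $T^*$.}\tag{3.3}$$

*The cover phase.* Let $Z$ be a function of $Y$ with $|Z|\le2$, and let $\zeta(x)=\mathbb E(Z\mid X=x)$. Given $T\subseteq[n]$, we run the exponential weights algorithm on the second sample. It works over the simplex with vertices $0$ and $s\mathbf 1_{\{i\}}$, $i\in T$, with gain vectors
$$g_t=Z_t\,\mathbb 1_{\{\langle w_t,X_t\rangle<1\}}\,X_t .$$
Let $w(T)$ be the average of its iterates $w_t$, and write $G_T=G_{w(T)}$.

**Lemma 3.2.** *Let $S\subseteq T$. Suppose that $\zeta\ge0$ on $\{f=1\}$ and $\zeta\le\gamma$ on $\{f=0\}$. With probability at least $1-\delta/2$,*
$$\mathbb E\big(\zeta f(1-G_T)\big)\le s\tau+\gamma\,\mathrm{FP}(w(T)).$$

*Proof.* For $n+1$ experts with gains in $[-2s,2s]$, exponential weights has regret $\mathcal O(s\sqrt{m\ln(n+1)})$ [7]. This bounds $\sum_t\langle g_t,\mathbf 1_S-w_t\rangle$. By Azuma's inequality, the conditional expectations of these summands have average at most $s\tau$, with probability at least $1-\delta/2$. The $t$th conditional expectation is
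$$\mathbb E\Big(\zeta\,\mathbb 1_{\{\langle w_t,X\rangle<1\}}\big(|X_S|-\langle w_t,X\rangle\big)\Big)\ \ge\ \mathbb E\big(\zeta f(1-G_{w_t})\big)-\gamma\,\mathrm{FP}(w_t).$$
Now average over $t$, using that $G_w$ is concave in $w$ and $\mathrm{FP}$ is linear. □

**Theorem 3.3.** *Let $\mathcal V\supseteq\mathcal V_1$. There are efficient learners that return a threshold function of error at most $\epsilon$ with probability at least $1-\delta$, using*

1. *$\mathcal O(s^2\log(2n/\delta)/(\gamma\epsilon)^2)$ examples in the Bayes model, and hence in the bounded model;*
2. *$\mathcal O(s^3\log(2n/\delta)/(\gamma\epsilon)^2)$ examples in the unrestricted model.*

*Proof.* It suffices to obtain error $\mathcal O(\epsilon)$.

*Part 1.* Choose $m$ so that $s\tau\le\gamma\epsilon$, and take $Z=Y+\gamma$. Compute $G_T$ for every set $T$ of the chain $\{T(a):\gamma\le a\le1\}$, and put
$$\hat p=\max_T\hat{\mathbb E}(YG_T)/\hat a .$$
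Return $h_{w(T)}$ for the smallest $T$ of the chain with $\hat{\mathbb E}G_T\ge\hat p-6\epsilon$.

By equation (3.3), every $T\subseteq T^*$ satisfies $\mathrm{FP}(w(T))\le2\epsilon$ and $|\beta_0|\,\mathrm{FP}(w(T))\le2\gamma\epsilon$. Lemma 3.2 gives $\mathbb E((\beta+\gamma)f(1-G_{T^*}))\le3\gamma\epsilon$. In particular $\mathbb EG_{T^*}\ge p-3\epsilon$.

Since $\beta\le0$ on $\{f=0\}$, orthogonality yields
$$\mathbb E(\beta(1-f)G_w)\ge\mathbb E(\beta(1-f)\langle w,X\rangle)=\beta_0\,\mathrm{FP}(w).$$
Consequently $\mathbb E(YG_{T^*})\ge\beta_1p-5\gamma\epsilon$. On the other hand, $\mathbb E(YG)\le\beta_1p$ for every $G$ with values in $[0,1]$. Lemma 3.1 gives $\hat ap\le\beta_1p\le\hat ap+\gamma\epsilon$, and $\hat a\ge\gamma$. It follows that
$$p-6\epsilon\le\hat p\le p+2\epsilon .$$

Hence $\hat{\mathbb E}G_{T^*}\ge p-4\epsilon\ge\hat p-6\epsilon$, so the selected set $T$ exists and is contained in $T^*$. It satisfies $\mathbb EG_T\ge p-13\epsilon$. By equation (3.2), the error is at most $34\epsilon$.

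*Part 2.* Choose $m$ so that $s^{3/2}\tau\le\gamma\epsilon$. Take the constant $Z=\gamma$ and the set $T=T(\hat a)\supseteq T^*\supseteq S$, and return $h_{w(T)}$. For $i\in T$, equation (3.1) and Lemma 3.1 give
$$2\tau\ge(\hat a-\beta_0)p_i^0-(\beta_1-\hat a)p\ge\gamma p_i^0-\sqrt s\,\tau .$$
Thus $\mathrm{FP}(w(T))\le3\epsilon$, and Lemma 3.2 gives $\mathbb E(f(1-G_T))\le4\epsilon$. By equation (3.2), the error is at most $14\epsilon$. □

**Remark 3.4.** The general margin condition of [5] is also covered. It states that $\nu\le1/2$ and $\mathbf{err}(h)\le d\,(\mathbb E(|\beta|\mathbb 1_{\{h\ne f\}}))^\kappa$ for all $h$. Compute the functions $G_T$ of part 1 with $\gamma=0$, and select one that maximizes $\hat{\mathbb E}(YG_T)$. The same estimates give $\mathbb E(YG_{T^*})\ge\beta_1p-3s\tau$. The selected function therefore has $\mathbb E(|\beta||G_T-f|)=\beta_1p-\mathbb E(YG_T)\le5s\tau$. So $\mathcal O(s^2L(d/\epsilon)^{2/\kappa})$ examples suffice.

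## 4. Noise orthogonal to polynomials of bounded degree

In Sections 4–6 we have $\gamma\le1/8$, and $(b_0,b_1)$ is either $(0,\gamma)$ or $(-\gamma,2\gamma)$. We call an instance *flat* if
$$\beta=b_0\ \text{ on }\{f=0\},\qquad|\beta-b_1|\le\gamma\ \text{ on }\{f=1\},\qquad\beta_1=b_1 .$$
A flat instance orthogonal to $\mathcal V$ belongs to the Bayes model in the first case and to the bounded model in the second.

### 4.1. Sources

For an integer $t\ge2$, let $\mu$ be the product distribution on $\{0,1\}^N$ in which each bit is zero with probability $2^{-t}$.

**Definition 4.1.** A *$(k,t)$-source* assigns to every $k$-set $S\subseteq[N]$ a function $\beta_S$ such that $\beta_S(\xi)=b_0$ if $\xi_S=0$, and $|\beta_S(\xi)-b_1|\le\gamma$ otherwise. An example with secret $S$ is a pair $(\xi,Y)$ with $\xi\sim\mu$ and $\mathbb E(Y\mid\xi)=\beta_S(\xi)$.

The *blank source* has $k=1$, $t=2$, $(b_0,b_1)=(0,\gamma)$ and $\beta_S\equiv0$. Its examples do not depend on the secret.

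The *parity source* has $(b_0,b_1)=(-\gamma,2\gamma)$ and
$$\beta_S=\gamma(2-3\psi_S),\qquad\psi_S(\xi)=\Big(\frac{-1}{2^t-1}\Big)^{|\xi_S|}.$$
It is a source because $\psi_S(\xi)=1$ if $\xi_S=0$, and $|\psi_S(\xi)|\le1/3$ otherwise.

**Lemma 4.2.** *Let $t=\lceil1/\rho\rceil$. Examples of the $(k,\rho)$-parity problem can be efficiently transformed into examples of the parity source with the same secret.*

*Proof.* Draw a uniform sign $\sigma$. Collect $t$ parity examples with $y=\sigma$, and let $\xi$ be the bitwise OR of their observations. For $U\subseteq[N]$, each of these observations vanishes on $U$ with probability $2^{-|U|}(1+\sigma\rho\mathbb 1_{\{S\subseteq U\}})$. Hence
$$\mathbb P(\xi_U=0\mid\sigma)=2^{-t|U|}\big(1+R_\sigma\mathbb 1_{\{S\subseteq U\}}\big),\qquad R_\sigma=(1+\sigma\rho)^t-1 .$$
These probabilities determine the law of $\xi$. The function $\psi_S$ is a product over $i\in S$ of factors that have $\mu$-mean zero and equal $1$ at $\xi_i=0$. So this law is $(1+R_\sigma\psi_S)\mu$.

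The number $R_\sigma$ has sign $\sigma$, and $|R_\sigma|\ge1/2$. Keep $\xi$ with probability $1/(2|R_\sigma|)$, and otherwise replace it by a fresh draw from $\mu$. Its law given $\sigma$ becomes $(1+\sigma\psi_S/2)\mu$. Thus $\xi\sim\mu$ and $\mathbb E(\sigma\mid\xi)=\psi_S(\xi)/2$. Finally, draw $Y$ with mean $\gamma(2-6\sigma)\in[-1,1]$. □

### 4.2. Restoring orthogonality

Fix a degree $r$, and put $R=2^{r+1}-1$ and $\Lambda=2R(r+1)$. Fix a source, secrets $S_1,\dots,S_B$, and a number $0<\alpha\le1/\Lambda$.

We define an instance $P$ on $M=r+1+BN$ variables $z=(u,\xi^1,\dots,\xi^B)$. The $r+1$ bits of $u$ are called *markers*, and each *block* $\xi^j$ has $N$ bits. The target is the OR of all markers and of the bits $\xi^j_i$ with $i\in S_j$. Let
$$\varphi_j(\xi)=(b_1-\beta_{S_j}(\xi))\mathbb 1_{\{\xi_{S_j}\ne0\}},\qquad\pi_u=\frac{|u|}{r+1}.$$
Note that $|\varphi_j|\le\gamma$ and $\varphi_j(0)=0$. There are two kinds of examples.

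- *Light examples* have total probability $\alpha$. Choose $j\in[B]$ uniformly, draw $(\xi^j,Y)$ from the source with secret $S_j$, and set all other variables to zero.
- *Heavy examples* have total probability $1-\alpha$. Choose $u\ne0$ uniformly. Independently, each block is *active* with probability $\pi_u$. Active blocks are drawn from $\mu$, and the others are zero. The label has mean
$$b_1+\lambda(u)\sum_{j=1}^B\varphi_j(\xi^j),\qquad\lambda(u)=\frac{(-1)^{|u|+1}\alpha R}{(1-\alpha)B\pi_u}.\tag{4.1}$$

The coefficients satisfy
$$|\lambda(u)|\le\Lambda\alpha/B\le1/B.\tag{4.2}$$

**Lemma 4.3.** *The instance $P$ is flat, and $\mathbb E((Y-b_1)fq)=0$ for every polynomial $q$ of degree at most $r$.*

*Proof.* Let $q$ be a monomial of degree at most $r$. For every $u\in\{0,1\}^{r+1}$, including $u=0$, put
$$J_j(u)=\mathbb E\big(\varphi_j(\xi^j)\,q(u,\xi^1,\dots,\xi^B)\big),$$
where block $j$ is active and each other block is active with probability $\pi_u$. Every marker in $q$ contributes a factor $u_i$. Every block other than $j$ that occurs in $q$ contributes a constant multiple of $\pi_u$. So $J_j$ is a polynomial of degree at most $r$ in $r+1$ variables, whence $\sum_u(-1)^{|u|}J_j(u)=0$.

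The light examples contribute $-(\alpha/B)\sum_jJ_j(0)$ to $\mathbb E((Y-b_1)fq)$. The heavy examples are all positive, and they contribute
$$\frac{1-\alpha}{R}\sum_{u\ne0}\lambda(u)\pi_u\sum_jJ_j(u)=-\frac\alpha B\sum_j\sum_{u\ne0}(-1)^{|u|}J_j(u).$$
The two contributions add up to zero.

The case $q=1$ gives $\beta_1=b_1$. The other conditions of flatness follow from Definition 4.1 and equation (4.2). □

## 5. Passing to an arbitrary query space

Let $\dim\mathcal V\le n^C$ for a fixed positive integer $C$, and fix $r$ by $r+1=9(C+4)$. Assume that $M\le n^{1/8}$ and that $n$ is large.

Put $W=\lfloor\sqrt n\rfloor$. Arrange $W^2$ of the $n$ variables in a square array, and set the remaining ones to zero. We identify $\omega\in\Omega=[W]^W$ with the array whose only zero in row $a$ lies in column $\omega_a$.

A random *embedding* $e$ chooses distinct rows $a_1,\dots,a_M$ uniformly. Independently for each $v\in[M]$, it also chooses a uniform ordered pair $(l_v^0,l_v^1)$ of distinct columns. It maps $z\in\{0,1\}^M$ to a random $\omega$, with $\omega_{a_v}=l_v^{z_v}$ for all $v$ and with all other entries independent and uniform.

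The variable in position $(a_v,l_v^0)$ then equals $z_v$. Keeping the labels, we obtain from $P$ a flat instance $P^e$ on $n$ variables, whose target is a disjunction of the same size.

**Lemma 5.1.** *With probability at least $1-1/n$ over $e$, there is a flat instance $P^*$ that is orthogonal to $\mathcal V$, has the same target as $P^e$, and satisfies $P^*\ge(1-n^{-2})P^e$ as measures.*

*Proof.* Let $D$ be the dimension of the restriction of $\mathcal V$ to $\Omega$. Choose points $\omega^1,\dots,\omega^D\in\Omega$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the restricted space has a basis $q_1,\dots,q_D$ with $q_i(\omega^{i'})=\mathbb 1_{\{i=i'\}}$ and $|q_i|\le1$ on $\Omega$.

We first show that each basis function $q$ becomes almost a polynomial of degree $r$. Let $q=\sum_{T\subseteq[W]}q^T$ be its Efron–Stein decomposition [13] under the uniform distribution. Thus $q^T$ depends only on $\omega_T$, $\sum_T\|q^T\|_2^2\le1$, and $\mathbb E(q\mid\omega_A)=\sum_{T\subseteq A}q^T$. Writing $a(U)=\{a_v:v\in U\}$, we get
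$$\mathbb E(q(\omega)\mid z)=\sum_{U\subseteq[M]}q^{a(U)}\big((l_v^{z_v})_{v\in U}\big).$$
The terms with $|U|\le r$ form a polynomial of degree at most $r$ in $z$. For every $z$, the sum of the other terms is bounded in absolute value by
$$\operatorname{Rem}(q)=\sum_{|U|>r}\ \sum_{z_U\in\{0,1\}^U}\big|q^{a(U)}\big((l_v^{z_v})_{v\in U}\big)\big| .$$

Fix $U$ of size $d$ and fix $z_U$. Over the choice of $e$, the set $a(U)$ is a uniform $d$-set of rows, and the arguments are independent uniform columns. By the Cauchy–Schwarz inequality, this summand has expectation at most $\binom Wd^{-1/2}$. We have $\binom Wd\ge(W/d)^d$, $d!\ge d^{d/2}$ and $2M/\sqrt W\le n^{-1/9}$. Therefore
$$\mathbb E_e\operatorname{Rem}(q)\le\sum_{r<d\le M}\binom Md2^d\binom Wd^{-1/2}\le\sum_{d>r}\Big(\frac{2M}{\sqrt W}\Big)^d\le2n^{-C-4}.$$
By Markov's inequality, $\sum_i\operatorname{Rem}(q_i)\le n^{-2}$, except with probability $2n^{-2}$.

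All $r+1$ embedded markers vanish at a given point $\omega^i$ with probability $W^{-(r+1)}$. So all the points $\omega^i$ are positive for the target, except with probability $DW^{-(r+1)}\le n^{-2}$.

Fix an embedding with both properties. Let $c_i=\mathbb E((Y-b_1)fq_i)$ under $P^e$. Lemma 4.3 shows that $|c_i|\le\gamma\operatorname{Rem}(q_i)$. Add to $P^e$ an atom of mass $|c_i|/\gamma$ at each $\omega^i$, with label mean $b_1-\gamma\operatorname{sgn}c_i$. This atom cancels $c_i$ and leaves the other $c_{i'}$ unchanged. The added mass is at most $n^{-2}$. Let $P^*$ be the normalized measure.

Now $\mathbb E((Y-b_1)fq)=0$ under $P^*$ for all $q\in\mathcal V$. Taking $q=1$ gives $\beta_1=b_1$. Label means at positive points remain within $\gamma$ of $b_1$, and at negative points they still equal $b_0$. So $P^*$ is flat and satisfies equation (2.1). □

## 6. The quadratic lower bounds

The secret of block $j$ enters the heavy examples only through one term of equation (4.1). With $\alpha$ of order $\epsilon$ and $B$ of order $s$, this term has size $\mathcal O(\gamma\epsilon/s)$. We show that a learner with a short sample must sometimes succeed even if the term is left out.

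**Lemma 6.1.** *For all $C,k,t$ there is $c>0$ such that the following holds for all large $n$. Let $\dim\mathcal V\le n^C$, let $N=\lceil n^{1/20}\rceil$, and fix a $c$-admissible tuple and a $(k,t)$-source. Suppose that a learner $A$ succeeds with these parameters on all flat instances orthogonal to $\mathcal V$.*

*Then a uniformly random secret can be recovered from examples of the source with probability at least $1/(32\sqrt N)$. The procedure calls $A$ once. For the parity source, its remaining work and its number of hypothesis evaluations are bounded by a polynomial in $n$ whose degree is an absolute constant.*

*Proof.* Take $r$ as in Section 5, and put
$$p_*=2^{-tk},\qquad\alpha=16\epsilon/p_*,\qquad B=\lfloor(s-r-1)/k\rfloor .$$
For small $c$ we have $\alpha\le1/\Lambda$ and $B\ge s/(2k)$. For large $n$ we have $M\le r+1+N^2\le n^{1/8}$ and $m\le n$. The target has at most $s$ variables.

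*The ideal experiment.* Choose $S_1,\dots,S_B$, the embedding $e$ and an index $j\in[B]$ independently and uniformly. Run $A$ on $m$ examples of $P^e$ to obtain $h$. Let $\mathbf{err}_j(h)$ be the error of $h$ on the embedded light examples of block $j$, and let $\mathcal E$ be the event $\mathbf{err}_j(h)\le p_*/4$.

When $P^*$ exists, samples of length $m$ from $P^e$ and $P^*$ have total variation distance at most $m/n^2$. Moreover, error $\epsilon$ under $P^*$ implies error at most $2\epsilon$ under $P^e$. By Lemma 5.1, $h$ therefore has error at most $2\epsilon$ under $P^e$ with probability at least $2/3-2/n\ge1/2$.

In that case the average of $\mathbf{err}_j(h)$ over $j$ is at most $2\epsilon/\alpha=p_*/8$, so at least half of the indices satisfy $\mathcal E$. Since $j$ is independent of everything else,
$$\mathbb P_{\rm ideal}(\mathcal E)\ge1/4 .$$

*The simulated experiment.* Proceed in the same way, but omit the $j$th summand in equation (4.1). The unknown secret can now play the role of $S_j$. It is needed only for the light examples of block $j$, which the source supplies. We choose the other secrets ourselves. Neither $\mathcal V$ nor $P^*$ has to be computed.

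Given the secrets, $e$ and $j$, the two experiments have the same distribution of observations. Their label means $\beta$ and $\beta'$ satisfy $|\beta'|\le3\gamma\le3/8$ and, by equation (4.2), $|\beta-\beta'|\le\gamma\Lambda\alpha/B$. The $\chi^2$-divergence for one example is therefore
$$\chi^2=\mathbb E\,\frac{(\beta-\beta')^2}{1-\beta'^2}\le2\Big(\frac{32k\Lambda}{p_*}\Big)^2\Big(\frac{\gamma\epsilon}s\Big)^2 .$$
For small $c$, admissibility gives $m\chi^2\le(\ln n)/40\le(\ln N)/2$. The Cauchy–Schwarz inequality yields
$$\mathbb P_{\rm ideal}(\mathcal E)^2\le(1+\chi^2)^m\,\mathbb P_{\rm sim}(\mathcal E)\le\sqrt N\,\mathbb P_{\rm sim}(\mathcal E),$$
where $\chi^2$ now stands for its uniform upper bound. Hence $\mathbb P_{\rm sim}(\mathcal E)\ge1/(16\sqrt N)$.

*Reading off the secret.* For an embedded light observation of block $j$, consider $\mathbb P(h=0,\ \xi^j_i=1)$. On $\mathcal E$, this is at most $p_*/4$ for $i\in S_j$. For $i\notin S_j$, it is at least $(1-2^{-t})p_*-p_*/4\ge p_*/2$.

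Such observations can be generated without knowing $S_j$. With $\mathcal O(p_*^{-2}\log N)$ of them, we classify all $i$ correctly with probability at least $1/2$. □

**Theorem 6.2.** *For every $C$ there is $c>0$ with the following property. If $n$ is large and $\dim\mathcal V\le n^C$, then no learner succeeds in the Bayes model for any $c$-admissible tuple, whatever its running time.*

*Proof.* Apply Lemma 6.1 to the blank source. Its examples are independent of the secret, so no procedure recovers the secret with probability greater than $1/N$. For large $N$ this is less than $1/(32\sqrt N)$. □

We can now prove the main result.

**Theorem 6.3.** *Suppose that Assumption 2.5 holds. Let $\mathcal V_{(n)}$ be any sequence of query spaces on $\{0,1\}^n$ of polynomially bounded dimension, and let $A$ be an efficient learner. Then there is $c>0$ such that, for infinitely many $n$, the learner $A$ does not succeed in the bounded model for any $c$-admissible tuple. In other words, throughout the range of Definition 2.4 it needs*
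$$m>c\,\frac{s^2\ln n}{\gamma^2\epsilon^2}.$$
*This holds even if $A$ is promised that $\beta_1=2\gamma$ and that $\beta\equiv-\gamma$ on $\{f=0\}$.*

*Proof.* Suppose not. Then for every $c>0$ and all large $n$, the learner succeeds for some $c$-admissible tuple, at least on the instances that satisfy the promise. These include the flat orthogonal instances with $(b_0,b_1)=(-\gamma,2\gamma)$.

Fix any $k$ and $\rho$. Put $t=\lceil1/\rho\rceil$, and take $c$ from Lemma 6.1. Given the $(k,\rho)$-parity problem in dimension $N$, set $n=N^{20}$. There are at most $n^2$ admissible tuples. For each of them, run the procedure of Lemma 6.1 on the parity source $\lceil200\sqrt N\rceil$ times, enforcing the time bounds of $A$.

Each run uses fresh examples from Lemma 4.2. It also uses a fresh random permutation of the coordinates, which makes the secret uniform and is undone afterwards. With probability at least $0.99$, one of the outputs is the secret.

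The parity of a candidate set has correlation $\rho$ with the label if the set is the secret, and correlation zero otherwise. So $\mathcal O(\rho^{-2}\log n)$ further examples identify the secret among the candidates with probability at least $0.99$.

All coins used have rational bias, and they can be sampled within the time bound at a negligible cost in success probability. The total time is $\mathcal O(N^{C'})$, where $C'$ depends on $A$ but not on $k$ or $\rho$. This contradicts Assumption 2.5. □

## 7. Noise rates beyond 1/2

**Theorem 7.1.** *There is an absolute constant $c>0$ such that the following holds for large $n$, $4\le s\le n^{1/4}$, $\epsilon\le1/500$ and $\gamma\le1/8$. Every learner that succeeds in the unrestricted model for $\mathcal V_1$ uses at least*
$$c\,\frac{s^3\ln n}{\gamma^2\epsilon^2}$$
*examples. This holds even if $\beta_0\le-\gamma$ and $|\nu-1/2|\le3\gamma$ everywhere.*

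*Proof.* Put $B=\lfloor s/2\rfloor$ and $N=\lfloor(n-B)/(2B)\rfloor$. We use variables $v_1,\dots,v_B$ and $B$ blocks, each consisting of $N$ pairs of variables. Define
$$\theta=\frac{500\epsilon}B,\quad\eta=3\theta\gamma,\quad\Delta=\frac\eta{5+3\theta},\quad a=2\gamma-\Delta,\quad\phi=\frac\theta{40+18\theta}.$$
Then $\theta\le1/B\le1/2$ and $a\ge\gamma$. A direct calculation gives
$$2\phi(a+2\gamma)=\Delta/3.\tag{7.1}$$

The distribution $P_0$ is the mixture of the components below, where $j$ ranges over $[B]$. Variables that are not mentioned are zero. The pairs of a block are independent and identically distributed.

| Component | Weight | Variables $v_i$ equal to 1 | Each pair of block $j$ | Label mean |
|---|---|---|---|---|
| $K_j$ | $1/B$ | all | $11,10,01$ with probabilities $\frac12,\frac14,\frac14$ | $2\gamma+\eta$ |
| $K'_j$ | $1/B$ | all | $10,01$ with probabilities $\frac12,\frac12$ | $2\gamma$ |
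| $K''_j$ | $\theta/B$ | all | $11,00$ with probabilities $\frac34,\frac14$ | $-2\gamma$ |
| $F_j$ | $\phi$ | $v_j$ only | | $a$ |
| $H$ | $\phi$ | all | | $-4\gamma-a$ |
| $O$ | $1$ | none | | $-2\gamma-(B-1)\phi(a+2\gamma)$ |

The total weight lies in $[3,4]$, and we divide by it. Equation (2.1) is linear in the distribution, so we may verify it by summing over the components with their unnormalized weights.

*The null instance.* Give $P_0$ the target $f_0=v_1\vee\dots\vee v_B$. Its negative class is the single point $O$, so equation (2.1) holds there. On the positive class we sum the deviations of the label mean from $a$. For a variable of block $j$, the sum is $1/B$ times
$$\tfrac34(\eta+\Delta)+\tfrac12\Delta+\tfrac{3\theta}4(\Delta-4\gamma)=\tfrac34\eta+\tfrac14\eta-\eta=0 .$$
For each $v_j$ and for the constant function, equation (7.1) shows that the sum is
$$(\eta+\Delta)+\Delta+\theta(\Delta-4\gamma)-2\phi(a+2\gamma)=-\tfrac13\eta+\big(\tfrac53+\theta\big)\Delta=0 .$$
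So $P_0$ is orthogonal to $\mathcal V_1$, with $\beta_1=a$ and $\beta_0\le-2\gamma$.

*The alternatives.* For $I\in[N]^B$, let $f_I$ be the OR of both variables of pair $I_j$ of block $j$, over all $j$. It has $2B\le s$ variables. Define $P_I$ like $P_0$, except on the components $K_j$. There the label mean is $2\gamma+2\eta$ if pair $I_j$ equals $11$, and $2\gamma$ otherwise.

On $\{f_I=1\}$, the label mean deviates from $2\gamma$ only on those parts of $K_j$ and $K_j''$ where pair $I_j$ equals $11$. The weighted deviations of these two parts are $\eta/B$ and $-3\theta\gamma/B=-\eta/B$. Every variable has the same conditional mean on both parts, so they cancel.

On $\{f_I=0\}$, the label mean deviates from $-2\gamma$ only on the $F_j$, on $H$ and on $O$. In units of $\phi(a+2\gamma)$, the weighted deviations are $1$ for each $F_j$, $-1$ for $H$, and $-(B-1)$ for $O$. They sum to zero against the constant function and against each $v_j$. All other variables vanish on these components.

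So $P_I$ is orthogonal to $\mathcal V_1$, with $\beta_1=2\gamma$ and $\beta_0=-2\gamma$. All label means of $P_0$ and $P_I$ lie in $[-6\gamma,6\gamma]$.

*From learning to testing.* All these instances have the same distribution of observations. The targets $f_0$ and $f_I$ differ on $\bigcup_jF_j$, which has probability at least $B\theta/196>2\epsilon$. For a successful learner, the event $\{\mathbb P(h\ne f_0)\le\epsilon\}$ therefore has probability at least $2/3$ under $P_0$ and at most $1/3$ under each $P_I$. Hence $P_0^m$ and the uniform mixture $\bar P$ of the $P_I^m$ have total variation distance at least $1/3$.

*Bounding the distance.* Revealing the component of each example can only increase this distance. On $K_j$, let $\sigma_{j,i}=1$ if pair $i$ equals $11$, and $\sigma_{j,i}=-1$ otherwise. Under $P_0$ these are independent uniform signs, independent of $Y$. The likelihood ratio of one example is
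$$\ell_I=1+\sum_j\mathbb 1_{K_j}\frac{\eta\,\sigma_{j,I_j}Y}{1+(2\gamma+\eta)Y}.$$
If $I$ and $I'$ agree in exactly $J$ positions, then
$$\mathbb E_0(\ell_I\ell_{I'})\le1+\frac{J\eta^2}{3B\,(1-(2\gamma+\eta)^2)}\le1+\frac{J\eta^2}B .$$
For independent uniform $I$ and $I'$, the number $J$ is binomial with parameters $B$ and $1/N$. Thus
$$1+\chi^2(\bar P\,\|\,P_0^m)\le\mathbb E\,e^{mJ\eta^2/B}\le\exp\big(Be^{m\eta^2/B}/N\big).$$

If $m\le B\ln N/(2\eta^2)$, the right-hand side is at most $\exp(B/\sqrt N)=1+\mathcal O(n^{-1/8})$. For large $n$, this contradicts the lower bound on the distance. Since $\eta=1500\gamma\epsilon/B$, $B\ge s/3$ and $N\ge n^{3/4}-2$, the theorem follows. □

The additional factor $s$ is the cost of not knowing $\beta_1$. If $\beta_1$ is known, part 2 of the proof of Theorem 3.3 works with $\hat a=\beta_1$ as soon as $s\tau\le\gamma\epsilon$.

## 8. Concluding remark

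Instances of the bounded model satisfy the margin condition of [5] for every $\kappa\le1$, with $d=\gamma^{-\kappa}$. By Theorem 6.3 and Remark 3.4, under Assumption 2.5 the optimal exponent of $s$ for efficient learners is therefore $2$ for every margin parameter. For $\kappa<1$, our bounds leave the exponent of $1/\epsilon$ between $2$ and $2/\kappa$. We also do not know whether Theorem 7.1 extends to all query spaces of polynomial dimension.

## Appendix. Constant noise needs only a linear sample

We justify the comparison made in Section 1. The algorithm is Winnow [19] with a reweighted update of the kind used in [9], and we claim no novelty for the method.

Suppose that $\beta(x)=\beta_{f(x)}$, where $\beta_0$ and $\beta_1$ are known and $\beta_1-\beta_0\ge\gamma$. Let $\theta=\gamma\epsilon/6$, and start with $w_i=1/n$. On an example $(x,y)$, put $z=\langle w,x\rangle$ and $h(x)=\mathbb 1_{\{z\ge1/2\}}$, and update
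$$w_i\leftarrow w_ie^{-\theta g_i},\qquad g=\frac{(\beta_{h(x)}-y)\,x}{1+z}.$$

The potential $\sum_iw_i-\sum_{i\in S}\ln w_i$ is nonnegative and initially at most $1+s\ln n$. We have $|g_i|\le2$ and $\sum_iw_ig_i^2\le4z/(1+z)^2\le1$. So one step increases the potential by at most $\theta^2-\theta\langle g,w-\mathbf 1_S\rangle$. Moreover,
$$\mathbb E\big(\langle g,w-\mathbf 1_S\rangle\mid w,x\big)=(\beta_{h(x)}-\beta_{f(x)})\frac{z-|x_S|}{1+z}\ge\frac\gamma3\,\mathbb 1_{\{h(x)\ne f(x)\}}.$$

After $m\ge36(1+s\ln n)/(\gamma\epsilon)^2$ steps, a uniformly chosen iterate therefore has expected error at most $\epsilon$. By Markov's inequality, its error is at most $3\epsilon$ with probability at least $2/3$.
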